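# A short proof of the sure screening property of D-ELSIS

Claude

*Autonomous unpublished manuscript*

## Introduction

The aim of this paper is to give a short, self-contained proof of the main result of Milito (2019), Theorem 1 of that thesis. The theorem concerns *Derivative Empirical Likelihood Sure Independence Screening* (D-ELSIS). It states that the procedure retains all the relevant covariates, except on an event of exponentially small probability.

Our argument has three steps. First, Pinsker's inequality bounds the empirical likelihood ratio from below by a squared sample mean. Second, this sample mean is the derivative of an ordinary kernel average, so by the mean value theorem it is enough to compare that average at two fixed points. Third, one Chernoff bound controls the comparison. There is no Lagrange multiplier, no expansion of the likelihood and no appeal to large deviation theory.

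We recover the threshold and the exponents of the thesis, with its unspecified constant equal to 1. The exception is one endpoint of the parameter range, where the smoothness is minimal and the bandwidth is maximal. There the statement of the thesis is false. We give a counterexample and prove a corrected version.

The paper is organized as follows. Section 1 reviews earlier work and Section 2 defines the procedure. Section 3.1 contains the whole proof. Sections 3.2 and 3.3 are complements, on the endpoint and on a second form of the statistic.

## 1 Screening by empirical likelihood

Fan and Lv (2008) introduced the sure screening property for linear models. Chang et al. (2013) obtained it for a ranking based on the marginal empirical likelihood (Owen, 2001). Their key estimate rests on the large deviation theory of Saulis and Statulevičius (1991) and splits into two regimes. Chang et al. (2016) extended the approach to nonparametric regression by means of kernel weights.

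Milito (2019) replaced the marginal regression function by its derivative, and adapted the proof of Chang et al. (2016). That proof expands the mean of the estimating function, bounds its variance and the tail of a product, and inserts a random multiplier in the dual problem. It then expands the logarithm and invokes the large deviation lemma of Chang et al. (2013). The method was developed further by Giordano et al. (2022). We have not examined the proofs in that article, and our comparisons refer to the thesis.

The tools that we use instead are known. Pinsker's inequality is routinely used to compare Kullback–Leibler and quadratic confidence bounds (Garivier, 2013), and Cappé et al. (2013) connect such bounds with empirical likelihood. Reading a kernel-weighted first moment as the derivative of another kernel average is the idea behind mean shift (Fukunaga and Hostetler, 1975; Cheng, 1995). The last step of Lemma 2 is the usual argument for Landau–Kolmogorov inequalities. Lemma 3 follows the truncation method of Nagaev (1979), with the truncation level also used by Bakhshizadeh et al. (2020).

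## 2 The screening procedure

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X=(X_1,\dots,X_p)^T$ and $E(Y)=0$. The distribution may depend on $n$. Write $M_*$ for the set of the $s$ relevant covariates, $g_j$ and $\mathcal X_j$ for the density and support of $X_j$, and $f_j(x)=E(Y\mid X_j=x)$.

The empirical likelihood ratio of real numbers $u_1,\dots,u_n$, for the hypothesis of zero mean, is

$$
l(u_1,\dots,u_n)=\inf\Big\{-2\sum_{i=1}^n\log(nw_i):\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iu_i=0\Big\},
$$

with $\inf\emptyset=\infty$. Given a kernel $\mathcal K$ and a bandwidth $h$, put

$$
\psi(v)=v\,\mathcal K(v),\qquad U_{ij}(x)=\psi\Big(\frac{X_{ij}-x}{h}\Big)Y_i .
$$

Up to a common factor, which does not affect $l$, these are the estimating functions of Chapter 3 of Milito (2019). The screening statistic and the selected set are

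$$
l_j(0)=\sup_{x\in\mathcal X_j}l\big(U_{1j}(x),\dots,U_{nj}(x)\big),\qquad
\widehat M_{\gamma_n}=\{j:\ l_j(0)\ge\gamma_n\}.
$$

## 3 Theoretical results

### 3.1 Screening property of D-ELSIS

The following conditions hold uniformly in $j$ and $n$.

**(A1)** For some $r\ge3$, $f_j$ is $r$ times differentiable and $\|f_j^{(r)}\|_\infty\le K_1$.

**(A2)** $\mathcal X_j$ is a compact interval, on which $0<K_2\le g_j\le K_3$ and $|g_j'|\le K_3'$.

**(A3)** $\|f_j'\|_\infty\ge c_1n^{-\kappa}$ for $j\in M_*$, where $c_1>0$ and $0\le\kappa<1/4$.

**(A4)** For some positive $K_5,K_6,\gamma_1,\gamma_2$ and all $u>0$, we have $P(|Y|\ge u)\le K_5\exp(-K_6u^{\gamma_1})$ and $P(|X_j|\ge u)\le K_5\exp(-K_6u^{\gamma_2})$.

**(A5)** $\mathcal K$ is continuous, symmetric and supported in some $[-R,R]$, with $\int\mathcal K=1$ and $\mu_2=\int v^2\mathcal K(v)\,dv\ne0$.

These are the conditions of the thesis, with (A2) written in the form in which it is used there. The thesis treats the support as an interval $[a,b]$. It asks that $g_j''$ exist, and in its Lemma 2 takes this to give the uniform bound $K_3'$. Section 3.2 shows that this bound cannot be dropped. We use neither $g_j''$ nor the tail condition on $X_j$.

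The tuning parameters are also those of the thesis: $h\asymp n^{-\omega}$ with $\omega>0$, and

$$
\frac\kappa2\le\omega<\frac14-\frac\kappa2,\qquad 0<\tau<\frac12-\kappa-2\omega,\qquad \gamma_n=c_1^2K_2^2\mu_2^2\,n^{2\tau}. \tag{3.1}
$$

We abbreviate

$$
b=\frac12-\kappa-2\omega-\tau>0,\qquad \rho=\frac{\kappa}{r-1}\le\omega .
$$

The letters $c,C$ denote positive constants that may change from line to line. As in the proof in the thesis, $n$ is taken sufficiently large. The constants and the required size of $n$ depend only on the fixed parameters, and in particular not on $j$, $s$ or $p$. A bar denotes an average over $i$.

The first lemma contains all that we need about empirical likelihood.

**Lemma 1.** *If $|u_i|\le M$ for all $i$, then $l(u_1,\dots,u_n)\ge n\bar u^2/M^2$.*

*Proof.* Pinsker's inequality states that $(\sum_i|\pi_i-w_i|)^2\le2\sum_i\pi_i\log(\pi_i/w_i)$ for probability vectors $\pi,w$ (Tsybakov, 2009, Lemma 2.5). Taking $\pi_i=1/n$, every feasible $w$ satisfies

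$$
\bar u^2=\Big\{\sum_i\Big(\frac1n-w_i\Big)u_i\Big\}^2\le\frac{M^2}{n}\Big\{-2\sum_i\log(nw_i)\Big\}. \qquad\square
$$

From now on we fix $j\in M_*$, drop it from the notation, and set $\phi=fg$ and $D=\|f'\|_\infty$. The second lemma finds two nearby points at which $\phi$ differs appreciably.

**Lemma 2.** *Under (A1)–(A3), $\|\phi'\|_\infty\le CD$. Moreover, if $t=an^{-\rho}$ with a small enough constant $a>0$, there are $x_1,x_2\in\mathcal X$ such that*

$$
|x_2-x_1|\le t,\qquad \phi(x_2)-\phi(x_1)\ge cDt .
$$

*Proof.* The length of $\mathcal X$ lies in $[1/K_3,1/K_2]$; take $a\le1/K_3$. Since $\int\phi=E(Y)=0$, the functions $\phi$ and $f$ vanish at some point. Hence $\|f\|_\infty\le D/K_2$, and $\|\phi'\|_\infty\le CD$ by (A2).

Let $\Delta$ be the maximum of $\phi(y)-\phi(x)$ over $|x-y|\le t$. Moving from the zero of $\phi$ in steps of length at most $t$ gives $\|\phi\|_\infty\le C\Delta/t$. As $f=\phi/g$, it follows that

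$$
|f(x)-f(y)|\le\frac{\Delta}{K_2}+\frac{K_3'\,t\,\|\phi\|_\infty}{K_2^2}\le C\Delta\qquad\text{for }|x-y|\le t .
$$

Choose $x_0$ with $|f'(x_0)|=D$, and an interval $J\subset\mathcal X$ of length $t$ containing $x_0$. Let $Q$ be the Taylor polynomial of degree $r-1$ of $f-f(x_0)$ at $x_0$. Then $|Q|\le C\Delta+K_1t^r$ on $J$. Differentiation is a bounded operator on the finite-dimensional space of polynomials of degree less than $r$ on $[0,1]$. Rescaling to $J$, we obtain

$$
tD=t|Q'(x_0)|\le C\sup_J|Q|\le C\Delta+Ct^r .
$$

By (A3), $t^{r-1}\le a^{r-1}D/c_1$. For small $a$ the last term is therefore at most $tD/2$, and so $\Delta\ge cDt$. $\square$

The third lemma is the only probabilistic estimate.

**Lemma 3.** *Let $0\le\beta\le\alpha<1$ and $\nu\asymp n^{-\alpha}$. Let $Z_1,\dots,Z_n$ be independent copies of a variable $Z$ with $P(Z\ne0)\le Cn^{-\beta}$ and $P(|Z|\ge u)\le C\exp(-cu^{\gamma_1})$ for all $u>0$. If $0<\epsilon<\min\{(1-\alpha)\gamma_1,\,1-2\alpha+\beta\}$, then for large $n$*

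$$
P(\bar Z\le EZ-\nu)\le\exp(-n^\epsilon).
$$

*Proof.* Put $T=n\nu$, $\lambda=3n^\epsilon/T$ and $\eta=\lambda\max(1,T^{1-\gamma_1})$. The conditions on $\epsilon$ make $\eta$ decay as a power of $n$, and $\lambda|z|\le\eta(1+|z|^{\gamma_1})$ for $|z|\le T$. Let

$$
V=Z^2\exp\{\eta(1+|Z|^{\gamma_1})\}.
$$

For each fixed $q>1$, $E(V^q)$ is bounded for large $n$, because $\eta\to0$. Hölder's inequality gives $EV\le C_q\,n^{-\beta(1-1/q)}$. Since $\epsilon<1-2\alpha+\beta$, a large $q$ yields $\lambda EV\le\nu/3$ for large $n$.

The inequalities $e^{-u}\le1-u+u^2e^{|u|}$ and $1-u+u^2>0$ show that

$$
e^{-\lambda Z}\,\mathbb I(|Z|\le T)\le1-\lambda Z+\lambda^2V .
$$

The right-hand side has mean at most $\exp(-\lambda EZ+\lambda^2EV)$. By independence and Markov's inequality,

$$
P\big(\bar Z\le EZ-\nu,\ \max_i|Z_i|\le T\big)\le\exp(-n\lambda\nu+n\lambda^2EV)\le\exp(-2n^\epsilon).
$$

Finally, $P(\max_i|Z_i|>T)\le Cn\exp(-cT^{\gamma_1})\le\exp(-2n^\epsilon)$. $\square$

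**Proposition 1.** *Assume (A1)–(A5) and (3.1). There is $c_0>0$, not depending on the bandwidth, with the following property. If $h\le c_0n^{-\rho}$ and $0<\epsilon<\min\{b\gamma_1,\,1-2\kappa-2\rho-\omega\}$, then for large $n$*

$$
\max_{j\in M_*}P\{l_j(0)<\gamma_n\}\le\exp(-n^\epsilon).
$$

*Proof.* Let $L(v)=\mu_2^{-1}\int_v^\infty\psi(u)\,du$. Since $\psi$ is odd, $L$ vanishes outside $[-R,R]$, and integration by parts gives $\int L=1$. The kernel average

$$
F(x)=\frac1n\sum_{i=1}^nL\Big(\frac{X_i-x}{h}\Big)Y_i\qquad\text{satisfies}\qquad \bar U(x)=h\mu_2F'(x). \tag{3.2}
$$

Take $t,x_1,x_2$ from Lemma 2. For $k=1,2$, let $y_k$ be the point nearest to $x_k$ such that $[y_k-Rh,y_k+Rh]\subset\mathcal X$. Then $|y_k-x_k|\le Rh$ and $|y_2-y_1|\le t$. Since $\|\phi'\|_\infty\le CD$,

$$
EF(y_k)=h\int L(v)\,\phi(y_k+hv)\,dv=h\phi(x_k)+O(h^2D).
$$

Write $F(y_2)-F(y_1)=\bar Z$, where $Z_i=\{L((X_i-y_2)/h)-L((X_i-y_1)/h)\}Y_i$. Then $|Z|\le C|Y|$ and $P(Z\ne0)\le Ch$. If $c_0$ is small enough, there is a constant $c'>0$ such that

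$$
EZ\ge hD(ct-Ch)\ge2\nu,\qquad\text{where }\nu=c'ht\,n^{-\kappa}.
$$

Apply Lemma 3 with $\alpha=\kappa+\rho+\omega$ and $\beta=\omega$, noting that $1-\alpha>b$. With probability at least $1-\exp(-n^\epsilon)$ we have $F(y_2)-F(y_1)>\nu$. On this event, the mean value theorem and (3.2) give $x\in\mathcal X$ with

$$
|\bar U(x)|\ge h|\mu_2|\nu/t\ge cn^{-\kappa-2\omega}.
$$

Lemma 1 is deterministic, so it applies at this random point and gives

$$
l_j(0)\ge\frac{c\,n^{1-2\kappa-4\omega}}{\max_iY_i^2}=\frac{c\,n^{2\tau+2b}}{\max_iY_i^2}. \tag{3.3}
$$

For a small constant $\theta>0$, this is at least $\gamma_n$ unless $\max_i|Y_i|>\theta n^b$. By (A4), the latter event has probability at most $nK_5\exp(-cn^{b\gamma_1})\le\exp(-n^\epsilon)$. We have proved the claim with an extra factor 2, which is removed by running the argument with a slightly larger $\epsilon$. $\square$

The screening property now follows.

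**Theorem 1.** *Assume (A1)–(A5) and (3.1), and exclude the case in which both $r=3$ and $\omega=\kappa/2$. Let $\gamma=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}$ and $\delta=\max\{\frac2{\gamma(1-\omega)}-1,0\}$. Then, for large $n$ and with $C_1=1$,*

$$
\begin{aligned}
P\{M_*\subset\widehat M_{\gamma_n}\}\ge1&-s\exp\big(-C_1n^{(1/2-\kappa-2\omega-\tau)(1-\omega)\gamma}\big)\\
&-s\exp\big(-C_1n^{\min\{1-2\kappa-3\omega,\ (1-\kappa-2\omega)/(1+\delta)\}}\big).
\end{aligned}\tag{3.4}
$$

*Proof.* Outside the excluded case $\omega>\rho$, so $h\le c_0n^{-\rho}$ for large $n$. Since also $(1-\omega)\gamma<\gamma_1$, Proposition 1 applies with

$$
\epsilon=\min\{b(1-\omega)\gamma,\ 1-2\kappa-3\omega\}. \tag{3.5}
$$

One of the two exponentials in (3.4) is at least $\exp(-n^\epsilon)$. A union bound over $j\in M_*$ concludes the proof. $\square$

**Remark.** Proposition 1 is stronger than (3.4). For example, with a sub-Gaussian response it gives sure screening when $\log p=o(n^\epsilon)$, for any $\epsilon<1-2\kappa-4\omega-2\tau$. Moreover, the bound $E(Y^2\mid X_j)\le C$, which Lemma 4 of the thesis uses without listing it among the assumptions, has not been needed.

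### 3.2 The endpoint and the condition on the density

The next result shows that both the exclusion in Theorem 1 and the uniform bound on $g_j'$ are necessary.

**Proposition 2.** *Let $p=s=1$, $r=3$, $\tau=0.08$, $h=n^{-\omega}$ and $\mathcal K(v)=\frac34(1-v^2)_+$. In each of the following cases (3.1) holds, and there are models for which $P\{M_*\subset\widehat M_{\gamma_n}\}\to0$.*

*(a) $\kappa=1/5$, $\omega=1/10$, and (A1)–(A5) hold with a uniform design.*

*(b) $\kappa=1/6$, $\omega=1/8$, the density is infinitely differentiable, and (A1)–(A5) hold except for the uniform bound on $g'$.*

*Proof.* Let $\mathcal X=[-1,1]$ and $Y=f(X)+\varepsilon$, where $\varepsilon$ is an independent symmetric sign. Fix a smooth even function $\chi$ with compact support in $(-1,1)$, $\chi(0)=1$ and $\int\chi=0$.

In case (a), the integral $\int\psi(v)\sin(\xi v)\,dv$ equals $9/\pi^3$ at $\xi=\pi$ and $-9/(2\pi)^3$ at $\xi=2\pi$. Let $\xi$ be a zero between these points. Take $g=1/2$ and $f(x)=h^3\chi(x)\sin(\xi x/h)$, so that $f'(0)=\xi n^{-\kappa}$. Since $\psi$ is orthogonal to both $\sin(\xi v)$ and $\cos(\xi v)$,

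$$
EU(x)=\frac{h^4}2\int\psi(v)\{\chi(x+hv)-\chi(x)\}\sin(\xi x/h+\xi v)\,dv=O(h^5)=O(n^{-1/2}).
$$

In case (b), put $t=n^{-1/12}$ and $G(x)=2+\sin(x/t)$. Take $g\propto1/G$ and $f=t^3G\chi$, so that $f'(0)=n^{-\kappa}$. Here $fg$ is a bounded constant times $t^3\chi$, and $\int\psi=0$. Hence $EU(x)=O(h^2t^3)=O(n^{-1/2})$.

In both cases $E(Y)=0$, the quantities $Y$ and $f'''$ are uniformly bounded, and $EU^2(x)\ge ch$ on $\mathcal X$. The functions $U_i(x)$ and $U_i^2(x)$ are bounded and $C/h$-Lipschitz in $x$. By Hoeffding's inequality on a grid of mesh $1/n$, their averages are uniformly within $O_P(\sqrt{\log n/n})$ of their means. Thus $\sup_x|\bar U|=O_P(\sqrt{\log n/n})$. Also, with probability tending to 1, $\hat\sigma^2=n^{-1}\sum_i(U_i-\bar U)^2\ge ch$ for all $x$.

Consider the Euclidean likelihood weights (Owen, 2001)

$$
w_i=(1-d_i)/n,\qquad d_i=\bar U(U_i-\bar U)/\hat\sigma^2 .
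$$

They satisfy $\sum w_i=1$ and $\sum w_iU_i=0$. With probability tending to 1, $|d_i|\le1/2$ for all $i$ and $x$. Using $-\log(1-d)\le d+d^2$ for $|d|\le1/2$, we get

$$
l_1(0)\le\sup_x\,2n\bar U^2/\hat\sigma^2=O_P(n^{\omega}\log n)=o_P(\gamma_n),
$$

because $\omega<2\tau$. $\square$

At the endpoint, therefore, the constant in the bandwidth matters. If it is small, Proposition 1 already gives every exponent below (3.5). The exponent (3.5) itself is reached under the variance bound used in the thesis.

**Corollary 1.** *Assume (A1)–(A5) and (3.1), with $r=3$ and $\omega=\kappa/2$. If $h\le c_0n^{-\omega}$ and $E(Y^2\mid X_j)\le C$ for $j\in M_*$, then (3.4) holds for large $n$, with some $C_1>0$ depending on the fixed parameters.*

*Proof.* Repeat the proofs of Lemma 3 and Proposition 1, with $\epsilon$ given by (3.5) and $C_1n^\epsilon$ in place of $n^\epsilon$. The only difference is that $\epsilon$ may now equal $1-2\alpha+\beta$. Since $\alpha>\beta$, the number $\eta$ still decays as a power of $n$. The variance bound gives $EZ^2\le Cn^{-\beta}$. By $e^u\le1+ue^u$ and Hölder's inequality with a large $q$,

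$$
EV\le EZ^2+C_q\,\eta\,n^{-\beta(1-1/q)}\le Cn^{-\beta}.
$$

Hence $\lambda EV\le CC_1\nu\le\nu/3$ for small $C_1$, and the rest is unchanged. $\square$

### 3.3 Screening with the local quadratic weights

Chapter 2 of the thesis first defines the statistic through $W_i(x)Y_i$, where $W_i(x)$ are the weights of the local quadratic estimator $\hat f'(x)=\sum_iW_i(x)Y_i$. With $v_i=(X_i-x)/h$ and $\mathbf v_i=(1,v_i,v_i^2)^T$, these weights are

$$
W_i(x)=\frac{\mathcal K(v_i)}{nh^2}\,(0,1,0)\,S(x)^{-1}\mathbf v_i,\qquad S(x)=\frac1{nh}\sum_{i=1}^n\mathcal K(v_i)\mathbf v_i\mathbf v_i^T .
$$

Chapter 3 identifies this ratio with the one in our Section 2, and analyses only the latter. The two are not equal in general, so we treat the former separately. As in Chapter 2 of the thesis, the kernel is here nonnegative.

**Proposition 3.** *If $\mathcal K\ge0$, Theorem 1 remains true when $U_{ij}(x)$ is replaced by $W_i(x)Y_i$, the supremum being taken over the points where $S(x)$ is invertible.*

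*Proof.* Keep $t$ and $x_0$ from Lemma 2. The polynomial argument of that lemma, applied to $f'$ around any point, gives $t\|f''\|_\infty\le C(D+t^{r-1})\le CD$.

Let $\epsilon$ be as in (3.5), fix $0<\zeta<\min(\omega-\rho,\epsilon)$, and put $k=\lceil n^\zeta\rceil$. Choose $k$ disjoint windows $[z_m-Rh,z_m+Rh]\subset\mathcal X$ within distance $O(kh)=o(t)$ of $x_0$. On all of them $f'=f'(x_0)+o(D)$. Below, $\epsilon'$ is slightly larger than $\epsilon$.

By (A2) and (A5), the eigenvalues of $ES(z_m)$ are bounded away from 0 and $\infty$. Apply Lemma 3 to the entries of $\pm hS(z_m)$, with $\alpha=\beta=\omega$ and $\nu$ a small multiple of $h$. Outside an event of probability $Ck\exp(-n^{\epsilon'})$, the eigenvalues of all the $S(z_m)$ lie in $[c,C]$. Then $\max_i|W_i(z_m)|\le C/(nh^2)$ and $\sum_i|W_i(z_m)|\le C/h$. The weights reproduce the slope of every linear function, so

$$
|\hat f'(z_m)-f'(x_0)|\le o(D)+Ch^{-2}\|N_m\|_1,\qquad N_m=\frac1n\sum_{i=1}^n\mathcal K(v_i)\mathbf v_i\{Y_i-f(X_i)\},
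$$

where $v_i$ is evaluated at $x=z_m$.

The sum $\sum_m\|N_m\|_1$ is the maximum, over $8^k$ choices of signs, of averages of centred variables $Z$. Each has $|Z|\le C|Y-f(X)|$ and $P(Z\ne0)\le Ckh$. The tail condition of Lemma 3 is equivalent to the moment bounds $(E|Z|^q)^{1/q}\le Cq^{1/\gamma_1}$ for $q\ge1$. These hold by (A4), because $E|f(X)|^q\le E|Y|^q$.

Apply Lemma 3 to $-Z$ with $\nu=\theta kh^2n^{-\kappa}$, where $\theta$ is a small constant. Here $\alpha=\kappa+2\omega-\zeta$ and $\beta=\omega-\zeta$, so that $1-\alpha>b$ and $1-2\alpha+\beta=1-2\kappa-3\omega+\zeta$. Outside an event of probability $8^k\exp(-n^{\epsilon'})$, some $m$ has $\|N_m\|_1\le\theta h^2n^{-\kappa}$, and hence $|\hat f'(z_m)|\ge D/2$.

Lemma 1 at $z_m$ now gives (3.3). Since $\zeta<\epsilon<\epsilon'$, the exceptional events have total probability $o(\exp(-n^\epsilon))$, and so does the event $\max_i|Y_i|>\theta n^b$. We conclude as in Theorem 1. $\square$

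## 4 Conclusions

The sure screening property of D-ELSIS follows from Pinsker's inequality, the mean value theorem and a Chernoff bound. The bound of Milito (2019) holds with $C_1=1$ on its whole parameter range, except at $r=3$, $\omega=\kappa/2$. There it fails in general, and Corollary 1 replaces it. We have not considered the separate results of the thesis on the size of the selected set and on subsampling.
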